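# A SHORT PROOF OF THE QUASI-MONTE CARLO ERROR ESTIMATE FOR QUASI-INTERPOLATION, WITH A CORRECTED RANGE OF NORMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gao, Fasshauer, Sun, and Zhou stated an $L^r$ error estimate for quasi-interpolation of $f\in W_p^l(\mathbb R^d)$, $l\ge d$, at low-discrepancy centers. We give a short proof from first principles. Its key step writes the quadrature error of a product as a double integral of the discrepancy function, which replaces both the Koksma–Hlawka inequality and the estimate of a Hardy–Krause variation. The kernel must satisfy a moment condition and belong to $W_p^d(\mathbb R^d)$; the latter follows from those authors' standing assumption. The proof covers all $r\le p$, and those $r>p$ allowed by a Sobolev embedding. The estimate was originally stated for every $r$, and we show that it is false for each remaining value. We also include short proofs, by classical arguments, of the accompanying optimality theorem for positive kernels and the Monte Carlo estimate for square-integrable kernels.

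**Key words.** bias-variance decomposition, discrepancy, moment condition, quasi-interpolation, quasi-Monte Carlo method

**AMS subject classifications.** 41A25, 41A63, 65D15, 11K38

## 1. Introduction.

Let $t_1,\dots,t_N$, $N\ge2$, be points of $I^d:=[0,1]^d$, and let $f\in W_p^l(\mathbb R^d)$, where $l\ge d$ and $1\le p\le\infty$. Given a kernel $\psi$ and a scale $h>0$, put $\psi_h:=h^{-d}\psi(\cdot/h)$ and

$$Q_hf(x):=\frac1N\sum_{j=1}^Nf(t_j)\psi_h(x-t_j).$$

Suppose that $\psi$ satisfies the moment condition of order $k$, and that the centers have $L^q$-discrepancy $O(\varepsilon_N)$. Here and below,

$$\frac1p+\frac1q=1,\qquad m:=\min\{k,l\},\qquad \varepsilon_N:=\frac{\ln^dN}{N},\qquad h_N:=\varepsilon_N^{1/(m+d+d/q)}.$$

The main error estimate of Gao, Fasshauer, Sun, and Zhou [7, Theorem 3.9] asserts that on $I_c^d:=[c,1-c]^d$, $0<c<1/2$,

$$\|Q_hf-f\|_{r,I_c^d}\le C\left(h^m+\varepsilon_Nh^{-d-d/q}\right),\tag{1.1}$$

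and consequently

$$\|Q_{h_N}f-f\|_{r,I_c^d}\le Ch_N^m.\tag{1.2}$$

Their argument has four parts: a convolution estimate quoted from Lei, Jia, and Cheney [10], a separate tail estimate, the generalized Koksma–Hlawka inequality quoted from [6], and a Leibniz expansion of $f\,\psi_h(x-\cdot)$ on $2^d$ faces of the cube. We replace the first two by one Taylor estimate and the last two by one identity, and we prove both. Beyond elementary real analysis, the proof uses only the Sobolev embedding theorem, and only when $r>p$.

Two points about the statement need attention.

*The range of $r$.* In [7], (1.1) is stated for all $1\le r\le\infty$, and in that generality it is false. Take $d=l=p=1$, $r=\infty$, the Gaussian kernel, and $f(t)=|t-1/2|^{1/4}$ on $[0,1]$. As $N\to\infty$, the error at $x=1/2$ tends to a quantity of order $h^{1/4}$, while the right side of (1.1) tends to $Ch$. The correct range is

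$$l-m\ge\frac dp-\frac dr,\quad\text{with strict inequality if } r=\infty \text{ and } 1<p<\infty.\tag{1.3}$$

We prove (1.1) and (1.2) throughout this range, and give counterexamples everywhere outside it.

*The kernel.* The first paragraph of [7] prescribes $\psi\in W_p^l(\mathbb R^d)$, and Theorem 3.9 there assumes $\psi\in W_\infty^l(\mathbb R^d)$. In place of these we need only $\psi\in W_p^d(\mathbb R^d)$. Section 4 shows that the second assumption without the first is not enough in general.

Several earlier ideas are close to ours. Writing a quadrature error as an integral against the discrepancy function is the Hlawka–Zaremba identity; see [6]. Our identity is a bilinear version, obtained by the device behind Hoeffding's covariance formula; see Bobkov and Duggal [4]. Blümlinger and Tichy [3] studied functions of bounded Hardy–Krause variation as a Banach algebra. Brandolini et al. [5] used Fourier series to obtain Koksma–Hlawka inequalities without face terms. An inequality like our Lemma 3.5 can be assembled from results of these two kinds, so the contribution here is its direct proof, which needs neither. Ben Abdellah et al. [2] bounded the variation of scaled kernels in density estimation. More recently, Sun, Lv, and Sun [14] treated quasi-Monte Carlo quasi-interpolation on spheres, and Gao et al. [8] proved concentration inequalities for random centers. We know of no treatment of (1.1) other than [7].

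For completeness we also prove the other two theorems of [7], without claiming novelty for the methods. The optimality theorem reflects the projection property of kernel smoothers described by Mammen et al. [11]. The Monte Carlo theorem is due to Gao et al. [9]. Its variance computation, like the use of Taylor's formula for the bias, is standard in kernel estimation [15].

Section 2 fixes notation. Section 3 contains the proofs, with (1.1) and (1.2) established in Theorem 3.6. Section 4 examines the hypotheses and is not needed for those proofs.

## 2. Preliminaries.

**2.1. Convolution operators and moment conditions.** We write $\|\cdot\|_{p,V}$ for the norm of $L^p(V)$, omitting $V$ when it is $\mathbb R^d$. The space $W_p^l=W_p^l(\mathbb R^d)$ has norm $\sum_{|\alpha|\le l}\|D^\alpha f\|_p$. Point values refer to continuous representatives. Constants $C$ never depend on $h$ or $N$.

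A kernel is a real function $\psi\in C(\mathbb R^d)\cap L^1(\mathbb R^d)$. It satisfies the *moment condition of order* $k\ge1$ if

$$\int|z|^k|\psi(z)|\,dz<\infty,\qquad\int\psi(z)\,dz=1,\qquad\int z^\alpha\psi(z)\,dz=0\quad(0<|\alpha|<k).$$

For a bounded domain $\Omega$, set

$$\mathcal C_{h,\Omega}f(x):=\int_\Omega f(t)\psi_h(x-t)\,dt.$$

The Sobolev embedding theorem [1, Theorem 4.12] states that $W_p^l\subset W_r^m$ continuously if $r\ge p$ and (1.3) holds.

**2.2. Discretization and discrepancy.** For centers $t_j\in I^d$, define

$$\mu:=\frac1N\sum_{j=1}^N\delta_{t_j}-\mathbb 1_{I^d}\,dt,\qquad\Delta(y):=\mu([0,y]),\quad y\in J:=[0,2]^d,$$

where $[0,y]=\prod_i[0,y_i]$. Our assumption on the centers is that, for a fixed constant $B$,

$$\|\Delta\|_{q,J}\le B\varepsilon_N.\tag{2.1}$$

This is the discrepancy assumption of [7, (2.4) and (2.7)]. Indeed, $\Delta(y)$ does not change when a coordinate larger than $1$ is replaced by $1$. Splitting $J$ into $2^d$ unit cubes therefore gives exactly the $2^d$ face terms of [7, (2.4)], combined in the $\ell^q$ norm. Combining them in another $\ell^{q'}$ norm changes the result by a factor of at most $2^d$.

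## 3. The main results.

**3.1. Optimality.** Given data $(t_i,Y_i)$, a positive kernel, and positive weights $\omega_i$, put

$$w_i:=\omega_i\psi_h(\cdot-t_i),\qquad\rho:=\sum_iw_i,\qquad Q_h^*f:=\frac1\rho\sum_iY_iw_i,$$

$$I_{N,h}(g):=\int_\Omega\sum_i(Y_i-g)^2w_i\,dx.$$

**Theorem 3.1.** *For a positive kernel and positive weights, $Q_h^*f$ minimizes $I_{N,h}$ among all measurable functions on $\Omega$. The minimizer is unique up to null sets.*

*Proof.* Since $\sum_i(Y_i-Q_h^*f)w_i=0$ pointwise, expanding the square gives

$$I_{N,h}(g)=I_{N,h}(Q_h^*f)+\int_\Omega(g-Q_h^*f)^2\rho\,dx.$$

Here $\rho>0$, and $I_{N,h}(Q_h^*f)$ is finite because $|Q_h^*f|\le\max_i|Y_i|$. ∎

As $Q_h^*f\in\operatorname{span}\{w_i/\rho\}$, this contains [7, Theorem 3.2], without its linear independence hypothesis.

**3.2. Regularization.** We split the error into the bias $\mathcal C_{h,\Omega}f-f$ and the variance term $Q_hf-\mathcal C_{h,\Omega}f$.

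**Lemma 3.2** (bias). *Let $\psi$ satisfy the moment condition of order $k\ge m\ge1$. Let $V\subset\Omega$ be measurable, with $|x-t|\ge c>0$ for all $x\in V$ and $t\notin\Omega$. Then, for $1\le r\le\infty$ and $f\in W_r^m$,*

$$\|\mathcal C_{h,\Omega}f-f\|_{r,V}\le Ch^m\|f\|_{W_r^m}.$$

*Proof.* For $z\in\mathbb R^d$, set

$$R_z(x):=(f\mathbb 1_\Omega)(x-z)-\sum_{|\alpha|<m}\frac{(-z)^\alpha}{\alpha!}D^\alpha f(x).$$

We claim that $\|R_z\|_{r,V}\le C|z|^m\|f\|_{W_r^m}$. If $|z|\ge c$, each term satisfies this bound separately. If $|z|<c$, the indicator equals $1$ for $x\in V$, and the bound follows from Taylor's formula

$$R_z(x)=m\sum_{|\alpha|=m}\frac{(-z)^\alpha}{\alpha!}\int_0^1(1-s)^{m-1}D^\alpha f(x-sz)\,ds\quad\text{for a.e. }x\in V.$$

By the moment condition, $\mathcal C_{h,\Omega}f-f=\int\psi_h(z)R_z\,dz$. Now apply Minkowski's inequality and $\int|z|^m|\psi_h(z)|\,dz=Ch^m$. ∎

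The separation required of $V$ is the one used in the proof of [7, Lemma 3.3].

**Method 1: Monte Carlo centers.** Let $X_1,\dots,X_N$ be independent and uniformly distributed on $\Omega$. In this case $Q_hf(x):=|\Omega|N^{-1}\sum_jf(X_j)\psi_h(x-X_j)$.

**Theorem 3.3** (mean squared error). *Let $\psi\in L^2(\mathbb R^d)$ satisfy the moment condition of order $k$, let $f\in W_2^l$ with $l>d/2$, and let $V$ be as in Lemma 3.2. Then*

$$\mathbb E\|Q_hf-f\|_{2,V}^2\le C\left(h^{2m}+\frac1{Nh^d}\right).$$

*For $h=N^{-1/(2m+d)}$, the right side is $O(N^{-2m/(2m+d)})$.*

*Proof.* The random variable $Q_hf(x)$ has mean $\mathcal C_{h,\Omega}f(x)$. By independence, its variance is at most $|\Omega|N^{-1}\int_\Omega f(t)^2\psi_h(x-t)^2\,dt$. Integrating in $x$ gives

$$\mathbb E\|Q_hf-f\|_{2,V}^2\le\|\mathcal C_{h,\Omega}f-f\|_{2,V}^2+\frac{|\Omega|\,\|f\|_2^2\,\|\psi\|_2^2}{Nh^d},$$

and Lemma 3.2 applies. ∎

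**Method 2: Low-discrepancy centers.** From now on $\Omega=I^d$.

**Proposition 3.4** (variance). *Let $f,\psi\in W_p^d$ and assume (2.1). Then*

$$\sup_{x\in\mathbb R^d}|Q_hf(x)-\mathcal C_{h,\Omega}f(x)|\le C\varepsilon_N\max\{1,h^{-d-d/q}\}.$$

The difference on the left is $\int fg\,d\mu$ with $g=\psi_h(x-\cdot)$, and $\|D^\alpha g\|_p=h^{-|\alpha|-d/q}\|D^\alpha\psi\|_p$. The proposition is therefore an immediate consequence of the next lemma.

**Lemma 3.5** (quadrature error of a product). *For $1\le p\le\infty$ and $f,g\in W_p^d$,*

$$\left|\int fg\,d\mu\right|\le C_d\,\|\Delta\|_{q,J}\,\|f\|_{W_p^d}\,\|g\|_{W_p^d}.$$

*Proof.* Fix $\chi\in C_c^\infty((-1,2)^d)$ equal to $1$ on $I^d$. Put $F:=\partial_1\cdots\partial_d(\chi f)$ and $G:=\partial_1\cdots\partial_d(\chi g)$. Then $\|F\|_p\le C_d\|f\|_{W_p^d}$, and likewise for $G$. Integrating once in each variable gives

$$f(t)=(-1)^d\int_JF(y)\,\mathbb 1_{[0,y]}(t)\,dy,\qquad t\in I^d.\tag{3.1}$$

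(For nonsmooth $f$, mollify $\chi f$. The mixed derivatives converge in $L^1$, so the right sides converge uniformly in $t$.)

Multiply (3.1) by the same formula for $g$ and integrate against $\mu$. We have $[0,y]\cap[0,z]=[0,y\wedge z]$, where $\wedge$ is the coordinatewise minimum. Hence Fubini's theorem gives

$$\boxed{\ \int fg\,d\mu=\int_J\int_JF(y)\,G(z)\,\Delta(y\wedge z)\,dy\,dz.\ }\tag{3.2}$$

The map $(y,z)\mapsto u=y\wedge z$ sends Lebesgue measure on $J\times J$ to the measure on $J$ with density $\prod_i2(2-u_i)\le4^d$. By Hölder's inequality on $J\times J$, the right side of (3.2) is thus at most $4^d\|F\|_p\|G\|_p\|\Delta\|_{q,J}$ in absolute value. ∎

**Theorem 3.6** (quasi-Monte Carlo error estimate). *Let $l\ge d$, $1\le p\le\infty$, and $f\in W_p^l$. Let $\psi\in W_p^d$ satisfy the moment condition of order $k$, and let the centers satisfy (2.1). If $1\le r\le\infty$ satisfies (1.3), then for all $h>0$,*

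$$\|Q_hf-f\|_{r,I_c^d}\le C\left(h^m+\frac{\ln^dN}{N}\,h^{-d-d/q}\right).$$

*In particular,*

$$\|Q_{h_N}f-f\|_{r,I_c^d}\le C\left(\frac{\ln^dN}{N}\right)^{m/(m+d+d/q)}.$$

*Proof.* Since $|I_c^d|\le1$, the case $r<p$ follows from the case $r=p$. For $r\ge p$ we have $f\in W_r^m$, so we may add the bounds of Lemma 3.2 and Proposition 3.4. When $h>1$, the latter bound is absorbed by $Ch^m$. The choice $h=h_N$ makes the two terms equal. ∎

*Remark 3.7.* If also $\psi\in W_1^d$ and $r\le q$, then $h^{-d-d/q}$ can be improved to $h^{-d}$. To see this, let $h\le1$ and put

$$\Psi:=\sum_{|\alpha|\le d}|D^\alpha\psi|,\qquad H(z):=\mathbb 1_J(z)\int_J|F(y)\Delta(y\wedge z)|\,dy.$$

For $g=\psi_h(x-\cdot)$ we have $|G(z)|\le Ch^{-d}\Psi_h(x-z)$, so (3.2) gives $|Q_hf-\mathcal C_{h,\Omega}f|\le Ch^{-d}\,\Psi_h*H$. The density bound in Lemma 3.5 gives $\|H\|_q\le C\varepsilon_N$, and $\|\Psi_h*H\|_q\le\|\Psi\|_1\|H\|_q$.

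## 4. Examples concerning the hypotheses.

Write $\hat\psi(\xi)=\int\psi(x)e^{-2\pi i\xi\cdot x}dx$. Fix a real, even Schwartz function $\phi$ such that $\hat\phi$ is nonnegative, is supported in the unit ball, and equals $1$ near the origin.

**Example 1: Norms outside the range (1.3).** The following result applies to the Gaussian with $k=2$, and to $\phi+\partial_1^k\phi$ for any $k$. These kernels satisfy all the hypotheses of [7, Theorem 3.9] as well as the standing assumption of that paper.

**Proposition 4.1.** *Let $l\ge d$ and let the centers satisfy (2.1) for each $N$. Let $\psi\in W_p^d$ satisfy the moment condition of order $k$, with $M:=\int(-z)^\beta\psi(z)\,dz\ne0$ for some $|\beta|=k$. If (1.3) fails, then there is an $f\in W_p^l$ for which neither (1.1) nor (1.2) holds with any constant $C$.*

*Proof.* Let $V=I_c^d$, with center $x_0$. Suppose that (1.2) holds for every $f$, with $C$ depending on $f$. For $f$ supported in $V$ we have $\mathcal C_{h,\Omega}f=\psi_h*f$, so Proposition 3.4 gives $\|\psi_h*f-f\|_{r,V}=O(h^m)$ along $h=h_N\to0$.

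These functions form a closed subspace of $W_p^l$. By (3.1), each operator $f\mapsto\psi_h*f-f$ is bounded from this subspace to $L^r(V)$. The uniform boundedness principle yields

$$\|\psi_h*f-f\|_{r,V}\le Ch^m\|f\|_{W_p^l},\qquad h=h_N,\quad\operatorname{supp}f\subset V,\tag{4.1}$$

with $C$ independent of $f$.

Choose $\eta\in C_c^\infty$ with $\psi*\eta\ne\eta$, and take $f=\eta((\cdot-x_0)/h)$ for small $h$. The left side of (4.1) is at least a positive multiple of $h^{d/r}$, and the right side is $O(h^{m-l+d/p})$. Therefore $l-m\ge d/p-d/r$.

It remains to exclude the case $r=\infty$, $1<p<\infty$, $l-m=d/p$, in which $m=k<l$. Choose $\eta\in C_c^\infty$ supported in $V-x_0$ and equal to $x^\beta$ near $0$. Put

$$f_n(x):=\sum_{i=1}^n2^{-ik}\eta\bigl(2^i(x-x_0)\bigr).$$

The derivatives of order $j$ of the $i$th term have $L^p$ norm $O(2^{i(j-l)})$. For $j=l$ they are supported in annuli of bounded overlap. Hence $\|f_n\|_{W_p^l}\le Cn^{1/p}$.

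On the other hand, $f_n(x)=n(x-x_0)^\beta$ near $x_0$. Dominated convergence gives $h^{-k}(\psi_h*f_n-f_n)(x_0)\to nM$ as $h\to0$. Thus (4.1) implies $n|M|\le Cn^{1/p}$ for all $n$, a contradiction. ∎

**Example 2: Kernels known only to lie in $W_\infty^l$.** One could read [7, Theorem 3.9] without the standing assumption $\psi\in W_p^l$. This changes nothing for $p=\infty$ or for compactly supported kernels. For general kernels we have the following.

**Proposition 4.2.** *Let $l\ge d$ and $1\le p<\infty$.*

(a) *If $l(k+d/q)>d(k+d)$, then every $\psi\in W_\infty^l$ satisfying the moment condition of order $k$ belongs to $W_p^d$.*

(b) *If $lk(m+d/q)<dm(k+d)$, then there are a kernel $\psi\in W_\infty^l$ satisfying that moment condition, a function $f\in C_c^\infty$, and centers satisfying (2.1), for which (1.1) and (1.2) fail with $c=1/4$ for every $r$.*

*Proof.* (a) Put $\theta=1-d/l$ and $s=\min\{1,p\theta\}$. The hypothesis says that $s>d/(k+d)$. On a unit cube $K$, the Gagliardo–Nirenberg inequality [13] states that

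$$\|\psi\|_{W_{1/\theta}^d(K)}\le C\|\psi\|_{W_\infty^l(K)}^{1-\theta}\|\psi\|_{1,K}^\theta.$$

It follows that $\|\psi\|_{W_p^d(K)}^p\le C\|\psi\|_{1,K}^s$, by Hölder's inequality if $p\theta\le1$, and by the boundedness of the derivatives otherwise.

Let $a_n:=\|\psi\|_{1,n+I^d}$ for $n\in\mathbb Z^d$. We must show that $\sum a_n^s<\infty$, which is clear if $s=1$. If $s<1$, then

$$a_n^s\le(1+|n|)^ka_n+(1+|n|)^{-ks/(1-s)}.$$

The first term is summable by the moment condition, and the second because $ks/(1-s)>d$.

(b) By the existence theorem for good lattice points [12], for each $N\ge2$ there is an $a\in\mathbb Z^d$ such that the centers $t_j=ja/N\bmod1$ satisfy $|\mu(A)|\le C_d\varepsilon_N$ for all axis-parallel boxes $A\subset I^d$. (For $d=1$, take $a=1$.) In particular, (2.1) holds.

By the pigeonhole principle, some nonzero $\nu\in\mathbb Z^d$ with $|\nu|_\infty\le N^{1/d}$ satisfies $\nu\cdot a\equiv0\pmod N$. After replacing $\nu$ by an even multiple, we have

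$$\nu\in2\mathbb Z^d,\qquad|\nu|\asymp N^{1/d},\qquad\nu\cdot t_j\in\mathbb Z\quad\text{for all }j.$$

Let $V=[1/4,3/4]^d$ and take $f=1$ on $I^d$. Since $\int_Ve^{-2\pi i\nu\cdot x}dx=0$,

$$\int_V(Q_hf-f)(x)\,e^{-2\pi i\nu\cdot x}dx=\int\psi_h(z)e^{-2\pi i\nu\cdot z}v(z)\,dz,$$

where $v(z):=N^{-1}\#\{j:t_j\in V-z\}$. Considering $|z|<1/4$ and $|z|\ge1/4$ separately, we find $|v(z)-2^{-d}|\le C\varepsilon_N+|4z|^k$. For any kernel satisfying the moment condition, the last integral is therefore $2^{-d}\hat\psi(h\nu)+O(\varepsilon_N+h^k)$.

Now let $N=2^n$ and $\xi_n:=h_N\nu$, so that $|\xi_n|\asymp n\,h_N^{-(m+d/q)/d}$. For any $r\ge1$, estimate (1.2) would force

$$|\hat\psi(\xi_n)|\le Ch_N^m.\tag{4.2}$$

Choose $n_0$ with $|\xi_n|\ge2$ for $n\ge n_0$, put $L_n:=|\xi_n|^{l/(k+d)}$, and define

$$\psi(x):=\phi(x)+\sum_{n\ge n_0}n^{-2}L_n^{-k-d}\,\phi(x/L_n)\cos(2\pi\xi_n\cdot x).$$

The $n$th term has norm $O(n^{-2})$ both in $W_\infty^l$ and in $L^1((1+|x|^k)dx)$. Its Fourier transform is nonnegative and vanishes for $|\xi|<1$. Thus $\psi$ lies in $W_\infty^l$ and satisfies the moment condition of order $k$. Moreover,

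$$\hat\psi(\xi_n)\ge\tfrac12n^{-2}L_n^{-k}\asymp n^{-2-lk/(k+d)}\,h_N^\gamma,\qquad\gamma:=\frac{lk(m+d/q)}{d(k+d)}<m.$$

Since $h_N$ decays exponentially in $n$, this contradicts (4.2). ∎

*Remark 4.3.* Under the standing assumption of [7], Theorem 3.6 and Proposition 4.1 decide the validity of (1.1) for every choice of $d,k,p,r$ and $l\ge d$. Without that assumption, we leave undecided those parameters with $p<\infty$ that satisfy (1.3) but neither inequality of Proposition 4.2. When $k\le l$ or $p=1$, this leaves only the borderline $l(k+d/q)=d(k+d)$.

## REFERENCES

[1] R. A. Adams and J. J. F. Fournier, *Sobolev Spaces*, 2nd ed., Academic Press, Amsterdam, 2003.

[2] A. Ben Abdellah, P. L'Ecuyer, A. B. Owen, and F. Puchhammer, *Density estimation by randomized quasi-Monte Carlo*, arXiv:1807.06133.

[3] M. Blümlinger and R. F. Tichy, *Topological algebras of functions of bounded variation* I, Manuscripta Math., 65 (1989), pp. 245–255.

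[4] S. G. Bobkov and D. Duggal, *Höffding's kernels and periodic covariance representations*, J. Math. Sci., 286 (2024), no. 2.

[5] L. Brandolini, L. Colzani, G. Gigante, and G. Travaglini, *On the Koksma–Hlawka inequality*, J. Complexity, 29 (2013), pp. 158–172.

[6] J. Dick, F. Y. Kuo, and I. H. Sloan, *High-dimensional integration: The quasi-Monte Carlo way*, Acta Numer., 22 (2013), pp. 133–288.

[7] W. Gao, G. E. Fasshauer, X. Sun, and X. Zhou, *Optimality and regularization properties of quasi-interpolation: Deterministic and stochastic approaches*, SIAM J. Numer. Anal., 58 (2020), pp. 2059–2078.

[8] W. Gao, L. Hu, X. Sun, and X. Zhou, *Quasi-interpolation with random sampling centers*, arXiv:2512.19988.

[9] W. Gao, X. Sun, Z. Wu, and X. Zhou, *Multivariate Monte Carlo approximation based on scattered data*, SIAM J. Sci. Comput., 42 (2020), pp. A2262–A2280.

[10] J. Lei, R.-Q. Jia, and E. W. Cheney, *Approximation from shift-invariant spaces by integral operators*, SIAM J. Math. Anal., 28 (1997), pp. 481–498.

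[11] E. Mammen, J. S. Marron, B. A. Turlach, and M. P. Wand, *A general projection framework for constrained smoothing*, Statist. Sci., 16 (2001), pp. 232–248.

[12] H. Niederreiter, *Existence of good lattice points in the sense of Hlawka*, Monatsh. Math., 86 (1978), pp. 203–219.

[13] L. Nirenberg, *On elliptic partial differential equations*, Ann. Scuola Norm. Sup. Pisa (3), 13 (1959), pp. 115–162.

[14] Z. Sun, M. Lv, and X. Sun, *Monte Carlo quasi-interpolation of spherical data*, arXiv:2510.12027.

[15] A. B. Tsybakov, *Introduction to Nonparametric Estimation*, Springer, New York, 2009.
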